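# Nested Newton iterations for nonmonotone Z-systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Newton method of Casulli and Zanolli solves $V(\eta)+T\eta=b$ when the diagonal term $V$ is nondecreasing and $T$ is a symmetric, possibly singular, M-matrix. Their convergence theorem is extended here to systems $F(\eta)=b$ in which each $F_i$ is a difference of convex functions and is nonincreasing in $\eta_j$ for $j\ne i$. The coupling may be nonlinear and nonsymmetric, the Jacobian may be singular or indefinite, and there may be many solutions. Given a strict subsolution and a supersolution above it, the outer iterates increase to the least solution above the subsolution. Exact inner cycles use a one-sided differentiability condition, which holds for all separable systems. A variant with finite inner cycles does not need it. For separable systems this variant reaches a residual $\varepsilon$ after $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ linear systems, and the exponent $1/2$ is optimal for deterministic approximation of the least solution from below. For almost every $b$, the variant converges R-quadratically and eventually solves one linear system per cycle. Two fully implicit schemes for flows in porous media are treated as applications.

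*Keywords:* Mildly nonlinear systems; Z-functions; Nested iterations; Least solutions; Iteration complexity; Confined–unconfined aquifers

## 1. Introduction

Consider $N$ nonlinear equations given in the split form

$$F(\eta)\equiv U(\eta)-W(\eta)=b,\tag{1}$$

where $b\in\mathbb R^N$ is known and $\eta\in\mathbb R^N$ is to be found. With all inequalities read componentwise, the assumptions are:

- **H1:** all components $U_i,W_i:\mathbb R^N\to\mathbb R$ are convex;
- **H2:** $F$ is a *Z-function*, that is, $F_i$ is nonincreasing in $\eta_j$ for every $j\neq i$;
- **H3:** a strict subsolution $\eta^0$ is given, that is, $F(\eta^0)<b$.

Some statements also use the following property:

- **H4:** at every $y$ there is a subgradient matrix $Q(y)$ of $W$ such that $W(y-h)=W(y)-Q(y)h+o(\|h\|)$ as $h\to0$, $h\ge0$.

The system is called *separable* if $U_i(\eta)=\sum_jU_{ij}(\eta_j)$ and $W_i(\eta)=\sum_jW_{ij}(\eta_j)$, with convex terms. Property H4 holds for separable systems, with left derivatives as the entries of $Q$. It also holds when $W$ is differentiable.

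The basic example is the mildly nonlinear system

$$V(\eta)+T\eta=b,\qquad V_i(\eta_i)=\int_{-\infty}^{\eta_i}p_i(\zeta)\,d\zeta-\int_{-\infty}^{\eta_i}q_i(\zeta)\,d\zeta\equiv V_{1,i}(\eta_i)-V_{2,i}(\eta_i).\tag{2}$$

Here the integrals are finite, $p_i$ and $q_i$ are nonnegative, bounded and nondecreasing, $q_i=0$ on $(-\infty,\ell_i]$, and $p_i$ is constant on $[u_i,\infty)$. Casulli and Zanolli [1, Theorems 1 and 2], building on [2,3], proved that a nested Newton method converges monotonically for (2). They assume that $q_i\le p_i$ and that $T$ is symmetric. The matrix $T$ is either an M-matrix, or an irreducible singular M-matrix for which $b$ satisfies two compatibility inequalities. In their theorems every inner cycle is carried to its limit, and no rate is proved.

Assumptions H1 and H2 cover much more. Every $C^2$ function is a difference of convex functions, and such differences are closed under products, maxima and minima [4]. Further examples are therefore the bistable system $\eta_i^3-\eta_i+(T\eta)_i=b_i$, with any matrix $T$ whose off-diagonal entries are nonpositive, and the fully implicit schemes of Section 7.

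Several neighbouring results are known. The monotone Newton theorem requires a convex or concave map with inverse-nonnegative Jacobians [5]; see [6] for a preconditioned version. Nested policy iteration [7,8] treats min–max equations whose linear pieces are inverse-nonnegative. Enclosure methods and accelerated monotone iterations [9,10] allow nonconvex problems, but their rate estimates typically use convexity or uniqueness of the enclosed solution.

The existence of least solutions for Z-functions is classical [11]. Newton-type methods are known to find them for positive polynomial systems [12,13] and their min–max versions [14]. Closest to the present analysis is the strategy iteration of Gawlitza and Seidl [15]. It computes least fixed points of maxima of finitely many monotone order-concave maps, by solving convex optimization problems exactly. The comparison argument in Lemma 2 is a version of theirs. The use of convex majorants is also standard in optimization [16].

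The following results are proved under H1–H3.

1. Under H4, the nested method has a convergent run if and only if (1) has a solution above $\eta^0$, and its limit is the least such solution (Theorem 1). For (2), the algorithm of [1] finds the least solution, whenever one exists, without the symmetry of $T$, the monotonicity of $V$, or the upper compatibility inequality. The $q_i$ need only be taken left-continuous (Corollary 1).
2. Given a supersolution above $\eta^0$, finite inner cycles suffice and H4 is unnecessary (Theorem 2).
3. For separable systems, the total number of linear systems used by this finite variant has an explicit bound that involves no inverse Jacobian. Its exponent in the tolerance is optimal (Theorem 3 and Proposition 1).
4. For almost every $b$, these methods converge quadratically, in the R-sense for the finite variant (Theorem 4).

Results 2–4 go beyond [1] even under the hypotheses made there.

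Section 2 analyses system (1), and Section 3 derives the algorithms. Convergence and its rate are studied in Sections 4 and 5. Section 6 gives the dual algorithm, and Section 7 the applications.

## 2. System analysis

Throughout, $\|\cdot\|$ is the maximum norm, $e=(1,\dots,1)^\top$, and $e_j$ is the $j$th unit vector. The set of supersolutions above $\eta^0$ is

$$S=\{z\ge\eta^0:\ F(z)\ge b\}.$$

A *Z-matrix* has nonpositive off-diagonal entries. From now on, an *M-matrix* is a nonsingular Z-matrix with nonnegative inverse. A Z-matrix $J$ is an M-matrix if and only if $Jh>0$ for some $h\ge0$ [17, Chapter 6], and such an $h$ is necessarily positive. Hence a Z-matrix is an M-matrix if it dominates one entrywise, or if it is sufficiently close to a given one.

For a componentwise convex map $G:\mathbb R^N\to\mathbb R^N$, let $\partial G(x)$ be the set of matrices $J$ such that

$$G(\xi)\ge G(x)+J(\xi-x)\qquad\text{for all }\xi.\tag{3}$$

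These sets are nonempty and uniformly bounded for bounded $x$, and $G$ is locally Lipschitz. If $G$ is a Z-function, then taking $\xi=x+e_j$ shows that every $J\in\partial G(x)$ is a Z-matrix.

Linearizing $W$ at $y$, with $Q\in\partial W(y)$, gives the convex map

$$H(x)=U(x)-W(y)-Q(x-y)\ \ge F(x).$$

When the coupling is nonlinear, $H$ need not be a Z-function. A *model* at $(y,Q)$ is any convex Z-function $G$ with $F\le G\le H$. In particular, $G(y)=F(y)$.

In the separable case, let $p_{ij}$ be a fixed selection of subgradients of $U_{ij}$, and let $q_{ij}$ be the left derivative of $W_{ij}$. Both are nondecreasing.

**Lemma 1.** *Under H1 and H2, a model is given by*

$$G_i(x)=\inf\{H_i(\xi):\ \xi\le x,\ \xi_i=x_i\}.\tag{4}$$

*If $H$ is a Z-function, then $G=H$. In the separable case, with $Q=(q_{ij}(y_j))$, set*

$$g_{ii}(\zeta)=p_{ii}(\zeta)-q_{ii}(y_i),\qquad g_{ij}(\zeta)=\min\{0,\,p_{ij}(\zeta)-q_{ij}(y_j)\}\quad(j\ne i).$$

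*Then*

$$G_i(x)=F_i(y)+\sum_j\int_{y_j}^{x_j}g_{ij}(\zeta)\,d\zeta,\qquad J(x)=(g_{ij}(x_j))\in\partial G(x).\tag{5}$$

**Proof.** Every $\xi$ in (4) satisfies $H_i(\xi)\ge F_i(\xi)\ge F_i(x)$, and $\xi=x$ is allowed. Thus $F\le G\le H$. The constraints are linear in $(x,\xi)$, so $G_i$ is convex. Increasing $x_j$, $j\ne i$, enlarges the feasible set, so $G$ is a Z-function. If $H$ is a Z-function, the infimum is attained at $\xi=x$.

In the separable case, each off-diagonal term $h$ of $H_i$ is replaced by $t\mapsto\inf_{s\le t}h(s)$. Since $h$ is convex, this function has derivative $\min\{0,h'\}$ almost everywhere. Together with $G(y)=F(y)$ and the monotonicity of $g_{ij}$, this gives (5). □

If $F$ is a sum of terms that satisfy H1 and H2, applying (4) term by term also gives a model. For a flux between two cells, this is a minimization in one variable.

The next lemma replaces the assumptions on $T$ and $V$ made in [1].

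**Lemma 2.** *Let $G$ be a convex Z-function, and let $w\le z$ satisfy $G(w)<c\le G(z)$. Then every $J\in\partial G(z)$ is an M-matrix, and $G(x)\le c$ implies $x\le z$.*

**Proof.** By (3), $J(z-w)\ge G(z)-G(w)>0$. Hence $J$ is an M-matrix and $z>w$.

Suppose that $G(x)\le c$ and $x\not\le z$. For some $t\in(0,1)$, the point $\xi=(1-t)w+tx$ then satisfies $\xi\le z$, with $\xi_i=z_i$ for some $i$. This gives the contradiction

$$c_i\le G_i(z)\le G_i(\xi)\le(1-t)G_i(w)+tG_i(x)<c_i.\qquad\square$$

## 3. Nested iterations

Let $G^n$ be a model at $(\eta^{n-1},Q^{n-1})$. The $n$th outer problem is $G^n(\eta)=c^n$, where for the moment $c^n=b$. Its inner iterates are obtained from the linear systems

$$J^{n,m}(\eta^{n,m+1}-\eta^{n,m})=c^n-G^n(\eta^{n,m}),\qquad J^{n,m}\in\partial G^n(\eta^{n,m}),\quad m=0,1,\dots\tag{6}$$

The start $\eta^{n,0}$ is called *admissible* if the matrix $J^{n,0}$ used there is an M-matrix. The outer residual and its norm are

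$$r^n=b-F(\eta^n),\qquad\rho_n=\|r^n\|.$$

**Algorithm 1** (exact inner cycles). Given $\eta^0$, for $n=1,2,\dots$:

1. Take $Q^{n-1}=Q(\eta^{n-1})$ from H4, and a model $G^n$.
2. Run (6) with $c^n=b$ from an admissible start.
3. Let $\eta^n$ be the limit of the inner iterates.

For (2), with a Z-matrix $T$, take $U=V_1+T\eta$, $W=V_2$ and $G=H$. Writing $P=\operatorname{diag}(p_i)$ and $Q=\operatorname{diag}(q_i)$, the matrix in (6) is $T+P(\eta^{n,m})-Q(\eta^{n-1})$. This is the iteration of [1].

Inner iterates approach their limit from above, so a truncated cycle may overshoot the least solution. The next algorithm prevents this by lowering the right-hand side by more than the inner tolerance.

**Algorithm 2** (finite inner cycles). Given $\eta^0$ and $z\in S$, set $d_0=\min_ir_i^0$. For $n=1,2,\dots$:

1. Set
$$d_n=\min\Big\{d_{n-1},\ \frac{\rho_{n-1}}2,\ \frac{n^4\rho_{n-1}^2}{\rho_0}\Big\},\qquad\delta_n=\frac{d_n}{n(n+1)},\qquad\tau_n=\frac{\delta_n}{n+1},\qquad c^n=b-\delta_ne.$$
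2. Take any $Q^{n-1}\in\partial W(\eta^{n-1})$, and a model $G^n$.
3. Take $J\in\partial G^n(\eta^{n-1})$. If $J$ is nonsingular and the *trial point* $x=\eta^{n-1}+J^{-1}(c^n-F(\eta^{n-1}))$ satisfies $\eta^{n-1}\le x\le z$, set $\eta^{n,0}=x$. Otherwise set $\eta^{n,0}=z$.
4. Run (6) up to the first $m\ge0$ with $G^n(\eta^{n,m})\le c^n+\tau_ne$, and set $\eta^n=\eta^{n,m}$.

In both algorithms the residual is controlled by the model error $E^n=G^n(\eta^n)-F(\eta^n)$.

**Lemma 3.** *Let $G$ be a model at $(y,Q)$, and let $Q'\in\partial W(x)$. Then*

$$0\le G(x)-F(x)\le W(x)-2W(y)+W(2y-x),\tag{7}$$

$$G(x)-F(x)\le(Q'-Q)(x-y).\tag{8}$$

**Proof.** By the definition of a model, $0\le G(x)-F(x)\le W(x)-W(y)-Q(x-y)$. Inequality (3) gives both $-Q(x-y)\le W(2y-x)-W(y)$ and $W(x)-W(y)\le Q'(x-y)$. □

By (7) and the continuity of $W$, one has $E^n\to0$ whenever the outer iterates converge.

## 4. Convergence

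A single inner cycle is examined first. The argument is that of the monotone Newton theorem [5], with Lemma 2 supplying invertibility.

**Lemma 4.** *Let $G$ be a convex Z-function with $G(w)<c$. Consider*

$$J_m(x^{m+1}-x^m)=c-G(x^m),\qquad J_m\in\partial G(x^m),$$

*where $J_0$ is an M-matrix. Then all $J_m$ are M-matrices. For $m\ge1$ one has $G(x^m)\ge c$ and $w\le x^{m+1}\le x^m$, and this also holds for $m=0$ if $G(x^0)\ge c$. The iterates converge to some $\bar x\ge w$ with $G(\bar x)=c$.*

**Proof.** Let $J_m$ be an M-matrix. By (3), $G(x^{m+1})\ge c$ and

$$J_m(x^{m+1}-w)=c-[G(x^m)+J_m(w-x^m)]\ge c-G(w)>0.$$

Thus $x^{m+1}\ge w$, and $J_{m+1}$ is an M-matrix by Lemma 2. Moreover, $G(x^m)\ge c$ implies $x^{m+1}\le x^m$. The iterates therefore converge. Since the $J_m$ are bounded, $G(x^m)\to c$. □

**Theorem 1.** *Under H1–H4, the following are equivalent:*

*(i) system (1) has a solution $\eta\ge\eta^0$;*

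*(ii) $S$ is not empty;*

*(iii) Algorithm 1 has an infinite run with bounded outer iterates.*

*If they hold, every $z\in S$ is an admissible start at every step. For any choice of models and admissible starts, all $J^{n,m}$ are M-matrices, and*

$$\eta^{n-1}\le\eta^n\le\eta^{n,m+1}\le\eta^{n,m},\qquad n,m\ge1.\tag{9}$$

*The outer iterates converge to a solution $\eta^*$ of (1), which is the least element of $S$.*

**Proof.** It is shown by induction that, at the beginning of step $n$ of any run:

- (a) $F(\eta^{n-1})\le b$, and $\eta^{n-1}\le z$ for all $z\in S$;
- (b) there is $w^n\le\eta^{n-1}$ with $G^n(w^n)<b$.

For $n=1$, take $w^1=\eta^0$. Now assume (a) and (b). Every $z\in S$ satisfies $z\ge w^n$ and $G^n(z)\ge F(z)\ge b$, so it is admissible by Lemma 2.

From any admissible start, Lemma 4 gives M-matrices $J^{n,m}$ and inner iterates that decrease, for $m\ge1$, to some $\eta^n\ge w^n$ with $G^n(\eta^n)=b$. Since $G^n(\eta^{n-1})=F(\eta^{n-1})\le b$, Lemma 2 with $\eta^n$ in place of $z$ gives $\eta^{n-1}\le\eta^n$. The same lemma gives $\eta^n\le z$ for $z\in S$. Also, $F(\eta^n)\le G^n(\eta^n)=b$. This proves (9), and (a) for the next step.

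To obtain (b), put $h=\eta^n-w^n\ge0$ and $\gamma=b-G^n(w^n)>0$. For $0<t\le1$, convexity gives

$$F(\eta^n-th)\le G^n(\eta^n-th)\le b-t\gamma.$$

By H4,

$$G^{n+1}(\eta^n-th)-F(\eta^n-th)\le W(\eta^n-th)-W(\eta^n)+tQ^nh=o(t).$$

Hence $w^{n+1}=\eta^n-th$ satisfies (b) for small $t>0$. The induction is complete.

If (ii) holds, admissible starts always exist and every run is bounded, so (iii) holds. In any bounded infinite run, $\eta^n$ increases to a limit $\eta^*$, and $r^n=E^n\to0$. Thus $F(\eta^*)=b$, which gives (i), and (a) shows that $\eta^*$ is the least element of $S$. Finally, (i) clearly implies (ii). □

For (2), no element of $S$ has to be known, because the starting rule of [1] is sufficient.

**Corollary 1.** *In (2), let each $q_i$ be left-continuous, and let $p_i-q_i$ have any sign. Let $T$, not necessarily symmetric, be either*

- *an M-matrix, or*
- *an irreducible Z-matrix with $Tv=0$ and $\tilde v^\top T=0$ for some $v,\tilde v>0$, where $\tilde v^\top b>0$.*

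*Run the iteration of [1] with any $\eta^0\le\ell$ and $\eta^{n,0}\ge u$. If (2) has a solution, then all inner matrices are M-matrices, and $\eta^1\le\eta^2\le\cdots$ converge to the least of all solutions. Otherwise, either some $T+P(u)-Q(\eta^n)$ is not an M-matrix, or the outer iterates are unbounded.*

**Proof.** Strict subsolutions exist below any given vector, since $V_i\to0$ at $-\infty$. In the first case, take $-\lambda T^{-1}e$ with $\lambda$ large. In the second, the range of $T$ is $\tilde v^\perp$ by the Perron–Frobenius theorem. Solve $Tx=b-\gamma e$ with $\gamma=\tilde v^\top b/\tilde v^\top e>0$, and take $x-\lambda v$.

The first model is $V_1+T\eta$ for every $\eta^0\le\ell$, so the later iterates do not depend on $\eta^0$. One may therefore assume H3 and, given any solution $z$, also $\eta^0\le z$. By Theorem 1, $T+P(z)-Q(\eta^{n-1})$ is then an M-matrix at each step. Since $P(u)\ge P(z)$, every start above $u$ is admissible. The iterates converge to a solution below $z$, and $z$ was arbitrary. The last assertion follows from (iii)⇒(i). □

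Under the hypotheses of [1], arbitrarily high supersolutions exist, so (2) is solvable by Theorem 1. In the nonsingular case, take $\lambda T^{-1}e$. In the singular case, the upper compatibility inequality provides a vector $y$ with $\gamma=v^\top(V(y)-b)/v^\top e\ge0$. Solve $Tx=b-V(y)+\gamma e$, and take $x+\lambda v\ge y$. Thus Theorems 1 and 2 of [1] are recovered, with a convention at the jumps of $q_i$ that does not change $V$.

**Theorem 2.** *Assume H1–H3, and let $z\in S$. Then every inner cycle of Algorithm 2 is finite, and its iterates lie between $\eta^{n-1}$ and $z$. The outer iterates satisfy $F(\eta^n)<b$ and increase to a solution $\eta^*$ of (1), which is the least element of $S$.*

**Proof.** The induction hypothesis is that $d_{n-1}>0$, that $\eta^{n-1}$ lies below every element of $S$, and that

$$F(\eta^{n-1})\le b-\frac{d_{n-1}}{n^2}\,e.$$

It holds for $n=1$. It implies $d_n>0$ and

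$$c^n-G^n(\eta^{n-1})\ge\Big(\frac{d_n}{n^2}-\delta_n\Big)e=\frac{\delta_n}{n}\,e\ge\tau_ne>0.\tag{10}$$

Both possible starts satisfy $\eta^{n-1}\le\eta^{n,0}\le z$ and $G^n(\eta^{n,0})\ge c^n$. For the trial point, the last inequality follows from (3). Lemmas 2 and 4 now apply with $w=\eta^{n-1}$. The inner iterates decrease and stay above $\eta^{n-1}$, and their residuals are nonnegative and tend to zero. Hence the cycle stops, with

$$c^n\le G^n(\eta^n)\le c^n+\tau_ne=b-\frac{d_n}{(n+1)^2}\,e.$$

The same upper bound holds for $F(\eta^n)$. Lemma 2 with $c=b$ shows that $\eta^n$ lies below every element of $S$. This completes the induction.

The outer iterates are increasing and bounded, and

$$0<r^n\le\delta_ne+E^n.\tag{11}$$

Both terms on the right tend to zero, so the limit solves (1). □

**Remark 1.** If only an upper bound $\bar z$ for some solution above $\eta^0$ is known, add $M\max(0,\eta_i-\bar z_i)$ to $U_i$. For large $M$, the vector $\bar z+e$ is a supersolution of the modified system. The two systems agree below $\bar z$, so they have the same least solution above $\eta^0$.

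**Remark 2.** Strictness in H3 can be avoided in Algorithm 1. If $F(\eta^0)\le b$, apply step $n$ only to the equations and unknowns in

$$I_n=\{i:\ F_i(\eta^k)<b_i\text{ for some }k<n\},$$

and keep the other unknowns fixed. When $S\ne\emptyset$, the iterates still converge to its least element. The proof of Theorem 1 applies with (b) required only on $I_n$. Indeed, by H2, each $z\in S$ restricts to a supersolution of the subsystem, and $F_i\le b_i$ persists outside $I_n$. For an index that enters $I_{n+1}$, (b) follows by continuity. An index that never enters has zero residual throughout.

**Remark 3.** For (2), the sign condition on $T$ is necessary for the iterates to be monotone for all data. Suppose that $T_{ik}>0$ for some $i\ne k$. Take $V_j=\lambda\max(0,\eta_j)$ for $j\neq k$, $V_k=\lambda\max(0,\eta_k)-\max(0,\eta_k-1)$, and $b=2(T+\lambda I)e$. For large $\lambda$, the iteration of [1] gives

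$$\eta^1=2e,\qquad\eta^2=2e+(T+\lambda I-e_ke_k^\top)^{-1}e_k.$$

Hence $\eta^2_i-\eta^1_i=-T_{ik}\lambda^{-2}+O(\lambda^{-3})<0$.

## 5. Rates of convergence

Global bounds are derived first. In Lemma 5 and Theorem 3 the system is separable, H1–H3 hold, $z\in S$, and the models and matrices are those of (5). Define

$$B_i=\sum_j\sqrt{[q_{ij}(z_j)-q_{ij}(\eta_j^0)]\,(z_j-\eta_j^0)},\qquad B=\sum_iB_i,$$

$$R=\|z-\eta^0\|,\qquad L=\max_i\,[p_{ii}(z_i)-q_{ii}(\eta^0_i)].$$

The next lemma is a matrix counterpart of Radzik's observation [18] that a scalar Newton step must reduce either the residual or the slope.

**Lemma 5.** *Cycle $n$ of Algorithm 2 uses at most $2+(N+1)\log_2(N\kappa_n)$ linear systems, where $\kappa_n=LR/\tau_n\ge1$.*

**Proof.** Continue (6) indefinitely, and write $x^m=\eta^{n,m}$, $J_m=J^{n,m}$ and

$$\sigma^m=G^n(x^m)-c^n\ge0,\qquad s^m=x^m-x^{m+1}=J_m^{-1}\sigma^m\ge0,\qquad\pi^m=J_m^{-\top}e>0.$$

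By (5), $J_{m+1}\le J_m$. Therefore

$$J_{m+1}^{-1}-J_m^{-1}=J_{m+1}^{-1}(J_m-J_{m+1})J_m^{-1}\ge0,$$

and $\pi^{m+1}\ge\pi^m$. Inequality (3) at $x^{m+1}$ gives $\sigma^{m+1}\le(J_m-J_{m+1})s^m$. With $\lambda_m=\prod_i(\pi_i^{m+1}/\pi_i^m)$, it follows that

$$e^\top s^{m+1}\le(\pi^{m+1}-\pi^m)^\top\sigma^m\le(\lambda_m-1)\,e^\top s^m\le\tfrac14\lambda_m^2\,e^\top s^m.\tag{12}$$

The diagonal entries of $J_m$ are at most $L$, and its other entries are nonpositive. Hence $\pi^0\ge e/L$ and $\sigma^m\le Ls^m$.

By (3) and (10), $J_m(x^m-\eta^{n-1})\ge\tau_ne$. Thus $e^\top\pi^m=e^\top J_m^{-1}e\le NR/\tau_n$. The arithmetic–geometric mean inequality now gives

$$1\le\lambda_0\cdots\lambda_{m-1}=\prod_i\frac{\pi_i^m}{\pi_i^0}\le\kappa_n^N.$$

Since $e^\top s^0\le NR$, (12) yields $\|\sigma^m\|\le4^{-m}N\kappa_n^{2N+1}\tau_n$. The stopping test is therefore met once $m\ge(N+1)\log_2(N\kappa_n)$. Rounding up and counting the trial step give the bound. □

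**Theorem 3.** *In the separable setting above, the following hold.*

*(a) Algorithm 1 satisfies $\sum_{n\ge1}\sqrt{r_i^n}\le B_i$ for every $i$. In particular, $\min_{1\le k\le n}\rho_k\le B^2/n^2$.*

*(b) For $0<\varepsilon<\rho_0$, Algorithm 2 reaches $\rho_n\le\varepsilon$ within*

$$n_\varepsilon=2+\tfrac12\log_2\frac{\rho_0}{\varepsilon}+\frac{4B}{\sqrt\varepsilon}$$

*cycles. The total number of linear systems is at most*

$$n_\varepsilon\left[2+(N+1)\log_2\frac{NLR\,(n_\varepsilon+1)^3}{\min\{d_0,\ \varepsilon^2/(2\rho_0)\}}\right].\tag{13}$$

**Proof.** For either algorithm, (8) gives

$$\sqrt{E_i^n}\le\sum_j\sqrt{[q_{ij}(\eta_j^n)-q_{ij}(\eta_j^{n-1})]\,(\eta_j^n-\eta_j^{n-1})}.$$

Both factors under each root are nonnegative and telescope in $n$. The Cauchy–Schwarz inequality gives $\sum_n\sqrt{E_i^n}\le B_i$, and so $\sum_n\|E^n\|^{1/2}\le B$. Since $r^n=E^n$ in Algorithm 1, (a) follows.

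In Algorithm 2 one has $\delta_n\le\rho_{n-1}/4$. By (11), $\sqrt{\rho_n}\le\frac12\sqrt{\rho_{n-1}}+\|E^n\|^{1/2}$. Hence

$$\sqrt{\rho_n}\le2^{-n}\sqrt{\rho_0}+t_n,\qquad t_n=\sum_{k=1}^n2^{k-n}\|E^k\|^{1/2},\qquad\sum_nt_n\le2B.$$

If $n\ge1+\frac12\log_2(\rho_0/\varepsilon)$ and $\rho_n>\varepsilon$, then $t_n>\sqrt\varepsilon/2$. There are at most $4B/\sqrt\varepsilon$ such indices, which proves the bound $n_\varepsilon$.

As long as $\rho_0,\dots,\rho_{n-1}>\varepsilon$, one has $d_n\ge\min\{d_0,\varepsilon^2/(2\rho_0)\}$. Since $\tau_n\ge d_n/(n+1)^3$, Lemma 5 gives (13). □

These bounds hold even when $\eta^*$ is singular or not isolated. Their exponent cannot be lowered, as an adversary argument of the usual kind [19] shows.

**Proposition 1.** *Let $0<\varepsilon\le\frac12$. Consider a deterministic method that accesses $U$ and $W$ through values and subgradients at points. Suppose that it returns $\eta\le\eta^*$ with $|F(\eta)-b|\le\varepsilon$ for every scalar problem satisfying H1–H3 with $\eta^0=0$, $z=2\in S$ and $B\le2$. Then on some such problem it uses at least $1/(4\sqrt\varepsilon)-1$ points.*

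**Proof.** Take $W(x)=x^2/2$, $U(x)=x^2/2+\max(0,x-1)$ and $b=2\varepsilon$. The output must be at least $1+\varepsilon$.

If fewer points than stated are used, some closed interval in $(0,1)$ of length $4\sqrt\varepsilon$ contains none of them. Replace $U$ by its chord on this interval. The new problem is in the same class and produces the same output. However, $F=2\varepsilon=b$ at the midpoint of the interval, so now $\eta^*<1$. This is a contradiction. □

The worst case is exceptional. Separability is no longer assumed. Call a point $x^*$ *regular* if $U$ and $W$ agree with affine maps up to $O(\|x-x^*\|^2)$ near $x^*$, and $F'(x^*)$ is nonsingular.

**Theorem 4.** *Under H1 and H2, for almost every $b$ all solutions of (1) are regular. Whenever $\eta^*$ is regular, the following hold for some constant $C$ and all large $n$.*

*(a) In Theorem 1, $\|\eta^*-\eta^n\|\le C\|\eta^*-\eta^{n-1}\|^2$.*

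*(b) In Theorem 2, cycle $n$ solves exactly one linear system, and $\|\eta^*-\eta^n\|\le C\theta^{2^n}$ for some $\theta\in(0,1)$.*

**Proof.** By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. A locally Lipschitz map of $\mathbb R^N$ into itself sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set. (See [20] for these facts.) Hence the image under $F$ of the nonregular points is null.

Let $\eta^*$ be regular, and put $A=F'(\eta^*)$ and $\mu_n=\|\eta^*-\eta^n\|$. Since $A$ is nonsingular, $\rho_n$ and $\mu_n$ are bounded by constant multiples of each other for large $n$. Affine terms cancel on the right of (7). Therefore, for each fixed $K$ and uniformly for $\|x-\eta^*\|\le K\mu_{n-1}$,

$$G^n(x)-F(x)=O(\mu_{n-1}^2),\qquad G^n(x)=b+A(x-\eta^*)+O(\mu_{n-1}^2).\tag{14}$$

Taking $x=\eta^n$ gives $E^n=O(\mu_{n-1}^2)$, which proves (a).

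For (b), (11) gives $\rho_n\le\delta_n+O(\rho_{n-1}^2)$. By the choice of $d_n$, for large $n$,

$$\rho_n\le\tfrac12\rho_{n-1}\qquad\text{and}\qquad\rho_n\le C_1n^2\rho_{n-1}^2.$$

The numbers $\omega_n=16C_1n^2\rho_n$ tend to zero by the first inequality, and satisfy $\omega_n\le\omega_{n-1}^2$ by the second. This proves the error bound.

It remains to show that the trial point is accepted and passes the stopping test. The sequence $n^4\rho_{n-1}^2/\rho_0$ eventually decreases to zero and lies below $\rho_{n-1}/2$. It therefore equals $d_n$ for large $n$, and

$$\tau_n/\mu_{n-1}^2\to\infty.\tag{15}$$

Apply (3) and (14) with increments $\pm\mu_{n-1}e_j$, noting that $\mu_{n-1}>0$. This shows that every matrix in $\partial G^n(\eta^{n-1})$ or $\partial G^n(\eta^*)$ equals $A+O(\mu_{n-1})$. The matrices in $\partial G^n(\eta^*)$ are M-matrices by Lemma 2, so their nonsingular limit $A$ is an M-matrix. For large $n$, the trial matrix $J$ is therefore an M-matrix with uniformly bounded inverse.

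By (10), the trial point satisfies $x\ge\eta^{n-1}$, and $x-\eta^{n-1}=J^{-1}(r^{n-1}-\delta_ne)=O(\mu_{n-1})$. Then (14) gives

$$G^n(x)-c^n=(A-J)(x-\eta^{n-1})+O(\mu_{n-1}^2)=O(\mu_{n-1}^2).$$

By (15), $G^n(x)\le c^n+\tau_ne<b$ for large $n$. Lemma 2 with $c=b$ gives $x\le z$. Hence $\eta^n=x$. □

## 6. A dual algorithm

As in [1], the order of the two linearizations can be reversed. The map $-F(-\eta)=W(-\eta)-U(-\eta)$ again satisfies H1 and H2. The *dual algorithms* are Algorithms 1 and 2 applied to this map with right-hand side $-b$, and written in the original variables. Their outer step linearizes $U$.

The dual of H4 asks for $P(y)\in\partial U(y)$ with $U(y+h)=U(y)+P(y)h+o(\|h\|)$ for $h\ge0$. In the separable case, $P(y)$ consists of right derivatives.

**Theorem 5.** *Assume H1, H2 and the dual of H4. Let $F(\tilde\eta^0)>b$, and let $F(z)\le b$ for some $z\le\tilde\eta^0$. Then $z$ is an admissible start at every step of the dual of Algorithm 1. For any admissible starts, the outer iterates decrease to the greatest solution of (1) below $\tilde\eta^0$.*

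**Proof.** This is Theorem 1 after the substitution $\eta\mapsto-\eta$. □

Theorems 2–4 carry over by the same substitution. If each $U_i$ depends only on $\eta_i$, the linearized map is already a Z-function. The inner matrices are then $P(\tilde\eta^{n-1})-Q$, with $Q\in\partial W(\tilde\eta^{n,m})$.

## 7. Fully implicit flows in porous media

In the aquifer model of [1], the transmissivities are evaluated at the old time level, which makes the coupling linear. They can now be treated implicitly. On a connected mesh, consider the finite volume scheme

$$V_i(\eta_i)+\sum_{j\sim i}\int_{\eta_j}^{\eta_i}K_{ij}(\zeta)\,d\zeta=b_i,\tag{16}$$

where $j\sim i$ denotes neighbouring cells, and $b_i$ contains the old water volume and the sources or sinks. The functions $K_{ij}=K_{ji}$ are the face transmissivities, multiplied by the time step and divided by the distance between cell centres.

Let $\ell<u$ be levels below the bottom and above the ceiling of the aquifer. Each $K_{ij}$ is nondecreasing, vanishes for $\zeta\le\ell$, and equals a constant $\bar K_{ij}>0$ for $\zeta\ge u$. Each $V_i$ is as in (2), with $p_i=q_i=0$ for $\zeta\le\ell$ and $p_i=q_i$ constant for $\zeta\ge u$. Put $V_i^{\max}=V_i(u)$.

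With $\Phi_{ij}(t)=\int_{-\infty}^tK_{ij}(\zeta)\,d\zeta$, system (16) is separable and satisfies H1 and H2 for

$$U_i=V_{1,i}(\eta_i)+\sum_{j\sim i}\Phi_{ij}(\eta_i),\qquad W_i=V_{2,i}(\eta_i)+\sum_{j\sim i}\Phi_{ij}(\eta_j).$$

Let $Q(\eta)\in\partial W(\eta)$ have diagonal entries $q_i(\eta_i)$ and off-diagonal entries $K_{ij}(\eta_j)$.

**Corollary 2.** *Suppose that $e^\top b<e^\top V^{\max}$ and that (16) has a solution; the latter is automatic if $b\ge0$. Then, for any time step, the dual of Algorithm 1 with $\tilde\eta^0\ge ue$ and $\tilde\eta^{n,0}\le\ell e$ is well defined and converges to the greatest solution of (16).*

**Proof.** Let $T$ be the graph Laplacian with weights $\bar K_{ij}$, and let $\gamma=e^\top(V^{\max}-b)/N>0$. Solve $Tx=b-V^{\max}+\gamma e$. For large $\lambda$,

$$F(x+\lambda e)=V^{\max}+Tx=b+\gamma e>b.\tag{17}$$

Since $U$ is affine above $ue$, the later iterates do not depend on $\tilde\eta^0\ge ue$. Given any $z$ with $F(z)\le b$, one may therefore assume that $\tilde\eta^0=x+\lambda e\ge z$.

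By Theorem 5, $P(\tilde\eta^{n-1})-Q(z)$ is an M-matrix at each step. Since $Q(z)\ge0$, the diagonal matrix $P(\tilde\eta^{n-1})$ is an M-matrix as well. This is the inner matrix at any start below $\ell e$, so these starts are admissible. Theorem 5 gives convergence to a solution, which dominates $z$ whenever $z$ is a solution. If $b\ge0$, the choice $z=\ell e$ proves existence. □

Dry cells are allowed here. They may make the solution singular, in which case Theorem 4 does not apply, but the dual of Theorem 3(a) still does.

A nonseparable example is the fully implicit upstream scheme for Richards' equation. In terms of the total head, it reads

$$V_i(\eta_i)+\sum_{j\sim i}t_{ij}\big[k_i(\eta_i)\max(0,\eta_i-\eta_j)-k_j(\eta_j)\max(0,\eta_j-\eta_i)\big]=b_i,\tag{18}$$

with $t_{ij}=t_{ji}>0$ on a connected mesh.

**Corollary 3.** *Let $V_i$ and $k_i$ be differences of convex functions, with $k_i$ nonnegative and nondecreasing. Suppose that $V_i\to0$ at $-\infty$, and that $V_i=V_i^{\max}$ and $k_i=1$ above some level. If $b>0$ and $e^\top b\le e^\top V^{\max}$, then for any time step Algorithm 2 converges to a solution of (18) from the vectors $\eta^0$ and $z$ given in the proof.*

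**Proof.** H1 holds because differences of convex functions are closed under products [4]. Each bracket in (18) is nonincreasing in $\eta_j$, which gives H2. For large $\lambda$, the vector $\eta^0=-\lambda e$ satisfies H3, since all fluxes vanish there. The construction (17), with weights $t_{ij}$ and $\gamma\ge0$, gives $z=x+\lambda e\in S$. Theorem 2 applies. □

## 8. Conclusions

The convergence of nested Newton iterations rests on a convex splitting and on the sign of the coupling. Symmetry, linear coupling, monotonicity of the diagonal terms and uniqueness of the solution are not needed. Each convex model has a strict subsolution, and this forces the inner matrices to be M-matrices. A small shift of the right-hand side makes the inner cycles finite. The resulting method has an explicit global cost bound for separable systems, and converges R-quadratically for almost every right-hand side.

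Some limits remain. Laws with locally unbounded slope are excluded by H1. The global bounds concern the residual and are proved only for separable systems. For nonseparable systems, evaluating a model may require the convex minimization (4). All results assume exact arithmetic, and no numerical experiments are reported.
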